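\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tM}{\tilde M}
\newcommand{\tB}{\tilde B}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Sampling Period Bounds for Vector Systems over a Software Defined Network with Exponential Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study mean square stabilization of a sampled linear plant by predictor feedback, when each control packet is applied at a chosen deadline and late packets are discarded. For exponential delays with total service rate $\bar r$, Tan, Wong and Zhang bounded the allowable sampling periods of scalar and decoupled plants and left the vector case open. We treat every stabilizable plant with spectral abscissa $\alpha>0$, at nonpathological sampling periods. All such periods are allowable if $\bar r>2\alpha$. Otherwise the allowable periods form a bounded set that includes those up to $\bar r/(4e\beta^2)$, where $\beta$ is the largest sum of unstable eigenvalues per effective input over the quotients of the plant. If the eigenvalues in the closed right half-plane are real and $\bar r\le\alpha$, no period above $\bar r/\beta^2$ is allowable. In this case the bound is determined up to the factor $4e$, for any number of states and inputs. For $\bar r\le2\alpha$ we find the exact bound for single-input plants with such a real spectrum, and for all plants with $\beta=\alpha$. With two inputs an exact bound need not exist: the allowable set can have arbitrarily many components, even when the eigenvalues are real and distinct.
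\end{abstract}

\begin{IEEEkeywords}
Event-driven strategy, SDN, sampling period, vector system, transmission delay, stabilization.
\end{IEEEkeywords}

\section{Introduction}

In a networked control system (NCS), the choice of the sampling period is tied to the quality of the network. A software defined network (SDN) lets an application improve that quality by sending copies of a control packet along several routes. The delay of the first copy is still random. A simple way to handle it is to apply each packet at a fixed deadline and to discard it if it is late. A later deadline gives fewer dropouts but a longer input delay, and the best compromise determines how slowly the plant may be sampled.

Stabilization at a given dropout rate has been studied extensively; see \cite{elia,schenato,xiao}. For dropout combined with a constant input delay, necessary and sufficient conditions of Riccati and Lyapunov type were obtained in \cite{tan2015,tan2017}, together with the maximum dropout rate of a scalar plant. A Riccati-type condition for multipath routing networks was derived in \cite{tan2024}. For single-input plants with delay, explicit stabilization limits in terms of the unstable poles are known for additive noise \cite{bmf} and for multiplicative noise \cite{qi}. For multi-input plants over parallel channels, the conditions in \cite{qi,li} are generalized eigenvalue problems. These results concern a fixed discrete-time plant and channel. The role of the sampling period was examined in \cite{deng} for scalar plants that share a wireless channel, and in \cite{cheng}, through a fixed point criterion and numerical experiments, for plants with control-dependent Brownian noise.

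The closest work is that of Tan, Wong and Zhang \cite{twz}, who introduced the model used here. For a scalar plant $\dot x=Ax+Bu$ and exponential delays with total service rate $\bar r$, their Theorem 3 shows that every sampling period is allowable if $\bar r>2A$. It gives the exact bound $\ln2/(2A)$ if $\bar r=2A$, and distinct lower and upper bounds if $\bar r<2A$. They also treat diagonal $A$ and $B$. Their Remark 2 poses the calculation of sampling period bounds for general vector systems as an open question.

In this paper, we address that question. Two numbers replace the scalar $A$. The spectral abscissa $\alpha$ decides whether the allowable periods are bounded, and an index $\beta\ge\alpha$, defined in (\ref{beta}), controls the size of the bound. The results below concern stabilizable plants with $\alpha>0$, exponential delays and nonpathological periods. ``Real spectrum'' refers to the eigenvalues in the closed right half-plane.

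$\bullet$ The critical service rate is $2\alpha$ for every plant. For real spectrum and $\bar r<2\alpha$, we give explicit lower and upper bounds proportional to $\bar r/\beta^2$. Their ratio depends only on $\bar r/\alpha$, and equals $4e$ when $\bar r\le\alpha$ (Theorem \ref{thm:main}).

$\bullet$ For $\bar r\le2\alpha$, we find the exact bound for single-input plants with real spectrum, and for all plants with $\beta=\alpha$ (Theorems \ref{thm:si} and \ref{thm:mi}). In the scalar case this replaces the two bounds of \cite{twz} by one.

$\bullet$ For some two-input plants that satisfy the standing assumptions of \cite{twz}, the allowable periods do not form an interval (Theorem \ref{thm:gap}). A gap between the lower and upper bounds is therefore unavoidable in general.

The main tools are estimates of the maximum dropout rate that hold for every input delay and involve no dimension (Theorem \ref{thm:rate}).

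{\em Notation}: A prime denotes transposition, a star the conjugate transpose, and $\|\cdot\|$ the Euclidean or spectral norm. For symmetric matrices, $X>Y$ ($X\ge Y$) says that $X-Y$ is positive definite (semidefinite). We write $[z^k]f$ for the $k$-th Taylor coefficient of $f$ at zero, $\lceil t\rceil$ for the ceiling of $t$, and $\mathrm i=\sqrt{-1}$.

\section{Problem Formulation}

Consider the plant
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^{n_x},\quad u(t)\in\mathbb R^{n_u}.
\end{equation}
At time $kh$ the decision-maker reads $x_k=x(kh)$, computes $u_k$, and sends it along $m$ routes. The delays of all copies of all packets are mutually independent, and those on route $i$ have distribution function $F_i$. Let $\alpha$ be the largest real part of an eigenvalue of $A$. Each result will state which of the following assumptions it uses.

{\em H1) $(A,B)$ is stabilizable and $\alpha>0$.}

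{\em H2) The eigenvalues of $A$ in the closed right half-plane are real.}

{\em H3) $F_i(t)=1-e^{-r_it}$ with $r_i>0$. The total service rate is $\bar r=\sum_{i=1}^m r_i$.}

Repeated eigenvalues and Jordan blocks are permitted in H2). Choose coordinates in which
\[
A=\diag\{A_+,A_-\},\qquad B=\begin{bmatrix}B_+\\B_-\end{bmatrix},
\]
where $A_+\in\mathbb R^{n\times n}$ carries the eigenvalues $\lambda_1,\dots,\lambda_n$ with positive real part. Under H1), $(A_+,B_+)$ is controllable.

We call $(A_0,B_0)$ a {\em quotient} of $(A_+,B_+)$ if $UA_+=A_0U$ and $B_0=UB_+$ for a nonzero real matrix $U$ of full row rank. A quotient is controllable, so $B_0\ne0$. Define
\begin{equation}\label{beta}
\beta=\max_{(A_0,B_0)}\frac{\tr A_0}{\rank B_0},
\end{equation}
where the maximum is over all quotients; the ratio takes finitely many values. This comparison over subspaces has the same form as the dimension conditions for Brascamp--Lieb inequalities \cite{bcct}. A left eigenvector of a rightmost eigenvalue yields a quotient of dimension one or two, and hence $\alpha\le\beta\le\tr A_+$.

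If $\rank B_+=1$, then $\beta=\tr A_+$. If $\rank B_+=n$, then $\beta=\alpha$. If $A_+$ is diagonal with distinct eigenvalues and $b_1,\dots,b_n$ are the rows of $B_+$, then
\begin{equation}\label{betadiag}
\beta=\max_{\emptyset\ne J\subset\{1,\dots,n\}}\frac{\sum_{i\in J}\lambda_i}{\dim\operatorname{span}\{b_i:i\in J\}}.
\end{equation}
For rows in general position, (\ref{betadiag}) equals $\max\{\alpha,\tr A_+/n_u\}$.

A period $h>0$ is {\em nonpathological} if no two distinct eigenvalues of $A$ in the closed right half-plane differ by an integer multiple of $2\pi\mathrm i/h$. Let $\cR$ be the set of these periods. It omits finitely many points of each bounded interval, and $\cR=(0,\infty)$ under H2). We consider two problems.

{\em Problem I}: For a vector plant and $h\in\cR$, estimate explicitly the dropout rate that can be tolerated at each deadline.

{\em Problem II}: Under H3), describe the periods $h\in\cR$ for which some deadline permits stabilization.

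\section{Main Results}

\subsection{Event-driven Strategy}

We use the strategy $\eta$ of \cite{twz}. Fix an integer $d\ge1$. If a copy of $u_k$ has arrived by time $(k+d)h$, the actuator holds $u_k$ on $[(k+d)h,(k+d+1)h)$. Otherwise it applies zero there. The sampled system is
\begin{equation}\label{sys}
x_{k+1}=A_hx_k+\gamma_{k-d}B_hu_{k-d},\qquad A_h=e^{Ah},\quad B_h=\int_0^he^{At}B\,dt,
\end{equation}
where the $\gamma_k\in\{0,1\}$ are independent and vanish with probability
\[
p=\prod_{i=1}^m\bigl(1-F_i(dh)\bigr).
\]

\begin{definition}
System (\ref{sys}) is {\em stabilizable} if, for some gain $K$, the predictor feedback
\[
u_k=K\Bigl(A_h^dx_k+(1-p)\sum_{i=0}^{d-1}A_h^iB_hu_{k-i-1}\Bigr)
\]
gives $\mathbf E\|x_k\|^2\to0$ for all initial values. In that case the pair $(h,d)$ is {\em feasible}. A period $h\in\cR$ is {\em allowable} if $(h,d)$ is feasible for some $d\ge1$.
\end{definition}

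Let $\cH$ be the set of allowable periods. The best possible lower and upper sampling period bounds are
\[
h_l=\sup\{h\ge0:(0,h)\cap\cR\subset\cH\},\qquad h_u=\sup\cH.
\]
We start from the following known criterion.

\begin{lemma}[\cite{tan2017}; Lemma 1 of \cite{twz}]\label{lem:dle}
System (\ref{sys}) is stabilizable if and only if there are $K$ and $P>0$ such that
\begin{equation}\label{dle}
P>[A_h+(1-p)B_hK]'P[A_h+(1-p)B_hK]+p(1-p)K'B_h'(A_h')^dPA_h^dB_hK.
\end{equation}
\end{lemma}

The criterion is stated in \cite{twz} as a Lyapunov equation with an arbitrary positive definite constant term. Both forms say that, for some $K$, the positive linear map of $P$ on the right of (\ref{dle}) has spectral radius less than one.

\subsection{Stabilization Conditions}

Assume H1), let $h\in\cR$, and put $M=e^{A_+h}$ and $\mu_i=e^{\lambda_ih}$. Nonpathological sampling preserves stabilizability, so $(A_h,B_h)$ is stabilizable \cite{cf}. Distinct $\lambda_i$ give distinct $\mu_i$. Hermite interpolation of branches of the logarithm therefore expresses $A_+$ as a polynomial in $M$. In particular, $(M,B_+)$ is controllable. For an $n_u\times n_u$ matrix $S>0$, define
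\[
W_h(S)=\sum_{k\ge1}M^{-k}B_+SB_+'(M')^{-k}>0.
\]
Let $\Gamma_d(h)$ be the infimum of the numbers $c$ for which the linear matrix inequality (LMI)
\begin{equation}\label{lmi}
M^dB_+SB_+'(M')^d<c\,W_h(S)
\end{equation}
has a solution $S>0$. Such a solution exists exactly when $c>\Gamma_d(h)$.

With $W=W_h(S)$, put $\tM=W^{-1/2}MW^{1/2}$ and $\tB=W^{-1/2}B_+S^{1/2}$. Since $MWM'=W+B_+SB_+'$,
\begin{equation}\label{normal}
\tM\tM'=I+\tB\tB',\qquad\text{and (\ref{lmi}) reads }\ \|\tM^d\tB\|^2<c.
\end{equation}
We also need the function
\[
C(z)=\prod_{i=1}^n\frac{\mu_i-z}{1-\mu_iz}=\sum_{k\ge0}c_k(h)z^k.
\]
By (\ref{normal}), $(\tM-wI)(\tM'-zI)=(I-z\tM)(I-w\tM')+(1-zw)\tB\tB'$. Taking determinants gives, for $|z|,|w|<e^{-\alpha h}$,
\begin{equation}\label{det}
C(z)C(w)=\det\bigl[I+(1-zw)\tB'(I-w\tM')^{-1}(I-z\tM)^{-1}\tB\bigr].
\end{equation}

The next two lemmas adapt known tools to (\ref{sys}). Lemma \ref{lem:lmi} is the analogue, for a dropout common to all inputs, of the generalized eigenvalue conditions in \cite{qi,li}. The triangular scaling in Lemma \ref{lem:prop} is standard in the study of fading channels \cite{xiao}, and (\ref{siformula}) is a form of the single-input limits in \cite{bmf,qi}.

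\begin{lemma}\label{lem:lmi}
Under H1), for $h\in\cR$, system (\ref{sys}) is stabilizable if and only if $p<1/(1+\Gamma_d(h))$.
\end{lemma}

\emph{Proof:} See Appendix \ref{app:lmi}. \done

\begin{lemma}\label{lem:prop}
Under H1), for $h\in\cR$, the following statements hold.

1) $\Gamma_d(h)$ is independent of the state coordinates and depends on $B_+$ only through its range. It does not increase when $(A_+,B_+)$ is replaced by a quotient.

2) Suppose $A_+=\diag\{A_1,A_2\}$ and $B_+=\left[\begin{smallmatrix}B_{11}&0\\B_{21}&B_{22}\end{smallmatrix}\right]$, where the pairs $(A_i,B_{ii})$ are controllable and have the values $\Gamma_d^{(i)}(h)$. Then $\Gamma_d(h)\le\max_i\Gamma_d^{(i)}(h)$, with equality if $B_{21}=0$.

3) If $\rank B_+=1$, then
\begin{equation}\label{siformula}
1+\Gamma_d(h)=\sum_{k=0}^dc_k(h)^2.
\end{equation}
\end{lemma}

\emph{Proof:} 1) Multiplying (\ref{lmi}) by $U$ on the left and $U'$ on the right gives the same LMI for the quotient. Invertible $U$ give changes of coordinates. The matrices $B_+SB_+'$ with $S>0$ are exactly the positive semidefinite matrices with the same range as $B_+$.

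2) Let $c>\max_i\Gamma_d^{(i)}(h)$, and let $S_1,S_2$ solve the two LMIs. Then $\diag\{S_1,S_2\}$ solves (\ref{lmi}) when $B_{21}$ is replaced by zero, and hence when it is replaced by $\epsilon B_{21}$ with small $\epsilon>0$. The latter input matrix is $\diag\{I,\epsilon I\}B_+\diag\{I,\epsilon^{-1}I\}$, so $\Gamma_d(h)<c$ by 1). If $B_{21}=0$, both blocks are quotients, up to zero input columns.

3) By 1) and homogeneity in $S$, we may take $B_+$ to be a column and $S=1$. Then $\Gamma_d(h)=\|\tM^d\tB\|^2$, and (\ref{det}) becomes
\[
\frac{C(z)C(w)-1}{1-zw}=\tB'(I-w\tM')^{-1}(I-z\tM)^{-1}\tB.
\]
Comparing the coefficients of $z^dw^d$ gives (\ref{siformula}). \done

To optimize over the deadline, we need explicit estimates of $\Gamma_d(h)$ for all $d$.

\begin{theorem}\label{thm:rate}
Under H1), for all $h\in\cR$ and $d\ge1$,
\begin{equation}\label{sandwich}
e^{2\alpha dh}(e^{2\alpha h}-1)\le\Gamma_d(h)\le e^{2\beta dh}(e^{2\beta h}-1).
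\end{equation}
If H2) also holds, then
\begin{equation}\label{sqrt}
1+(d+1)\Gamma_d(h)\ge\exp\Bigl(2\sqrt{1+2\beta(d+1)h}-2\Bigr).
\end{equation}
\end{theorem}

\emph{Proof:} See Appendix \ref{app:rate}. \done

\begin{remark}
If $\beta=\alpha$, the two sides of (\ref{sandwich}) agree. Under H1), for $h\in\cR$ and arbitrary delay distributions, $(h,d)$ is then feasible if and only if
\[
\prod_{i=1}^m\bigl(1-F_i(dh)\bigr)<\frac1{e^{2\alpha dh}(e^{2\alpha h}-1)+1}.
\]
Theorems 2 and 4 of \cite{twz} give this condition for scalar and decoupled plants. By (\ref{betadiag}), it also holds for coupled plants with distinct real unstable eigenvalues and at least $\tr A_+/\alpha$ inputs in general position.
\end{remark}

\subsection{Sampling Period Bound}

Under H3), $p=e^{-\bar rdh}$. By Lemma \ref{lem:lmi}, for $h\in\cR$,
\begin{equation}\label{feas}
(h,d)\text{ is feasible}\iff\Gamma_d(h)<e^{\bar rdh}-1.
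\end{equation}
Our main result holds for any number of states and inputs.

\begin{theorem}\label{thm:main}
Under H1) and H3), the following statements hold.

1) Suppose $\bar r>2\alpha$. Then $\cH=\cR$, and for each $h\in\cR$ the pair $(h,d)$ is feasible for all large $d$.

2) Suppose $\bar r\le2\alpha$. Every $h\in\cR$ with
\[
h\le h_0\triangleq\frac{\bar r}{4e\beta^2}
\]
is allowable, with $d=\lceil1/(2\beta h)\rceil$. Every allowable period satisfies $h<\frac1{2\alpha}\ln\bigl(1+\frac{\bar r}{2\alpha}\bigr)$.

3) Suppose $\bar r<2\alpha$ and H2) holds. With $\zeta=\min\{1,(2\alpha-\bar r)/\bar r\}$,
\begin{equation}\label{mainbound}
\frac{\bar r}{4e\beta^2}\le h_l\le h_u\le\frac{\bar r}{\zeta^2\beta^2}.
\end{equation}
In particular, $h_u\le\bar r/\beta^2$ whenever $\bar r\le\alpha$.

4) Suppose $\bar r<2\alpha$. Then $\cH$ is a finite union of open intervals. A period $h\in\cR$ with $h>h_0$ is allowable if and only if (\ref{lmi}), with $c=e^{\bar rdh}-1$, has a solution $S>0$ for some integer $d$ with
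\begin{equation}\label{dmax}
1\le d\le\frac{\ln(1/(2\alpha h_0))}{(2\alpha-\bar r)h_0}.
\end{equation}
\end{theorem}

\emph{Proof:} See Appendix \ref{app:main}. \done

We next identify plants for which $h_l=h_u$, beginning with one input.

\begin{theorem}\label{thm:si}
Assume H1)--H3), $\rank B_+=1$ and $\bar r\le2\alpha$. Then $\beta=\tr A_+$, and the following statements hold.

1) If $d\le2\beta/\bar r$, no pair $(h,d)$ is feasible. If $d>2\beta/\bar r$, the equation
\begin{equation}\label{hd}
\sum_{k=0}^dc_k(h)^2=e^{\bar rdh}
\end{equation}
has exactly one positive root $h_d^*$, and $(h,d)$ is feasible if and only if $h<h_d^*$. Hence $\cH=(0,h^*)$, where $h^*=\sup_dh_d^*$.

2) Put $\Delta_k(h)=e^{\bar rkh}-e^{\bar r(k-1)h}-c_k(h)^2$. A period $h>0$ satisfies $h<h^*$ if and only if
\begin{equation}\label{sitest}
e^{2\beta h}-1<\sum_{k\ge1}\max\{\Delta_k(h),0\},
\end{equation}
where the sum may be infinite. The indices with $\Delta_k(h)>0$ form an initial segment of $\{1,2,\dots\}$. For each $h$, the feasible values of $d$ are consecutive integers.

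3) $\bar r/(4e\beta^2)\le h^*\le\bar r/(4\beta^2)$.
\end{theorem}

\emph{Proof:} See Appendix \ref{app:si}. \done

For the scalar plant $A=\alpha$, equation (\ref{hd}) reads $e^{2\alpha dh}(e^{2\alpha h}-1)+1=e^{\bar rdh}$. Denote the resulting bound $h^*$ by $h_s$. Proposition 1 of \cite{twz} tests individual periods between the two scalar bounds given there. Theorem \ref{thm:si} shows that allowability changes exactly once, at $h_s$. The same number is the exact bound for many multi-input plants.

\begin{theorem}\label{thm:mi}
Assume H1), H3) and $\bar r\le2\alpha$.

1) $\cH\subset(0,h_s)\cap\cR$, with equality if $\beta=\alpha$.

2) Suppose that $\bar r=2\alpha$, that H2) holds, and that $A_+=\diag\{\lambda_1,\dots,\lambda_n\}$ with $\lambda_1>\dots>\lambda_n$. Then $\cH=(0,\ln2/(2\alpha))$ if and only if no row $b_j$ of $B_+$ with $j\ge2$ is parallel to $b_1$.
\end{theorem}

\emph{Proof:} 1) The left side of (\ref{sandwich}) is the value of $\Gamma_d(h)$ for the scalar plant. The claim follows from (\ref{sandwich}), (\ref{feas}) and Theorem \ref{thm:si}.

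2) Theorem \ref{thm:main} gives $\cH\subset(0,\ln2/(2\alpha))$. For $h$ in this interval, the scalar plant $\lambda_1$ satisfies (\ref{feas}) for all large $d$, since that inequality reads $e^{2\alpha dh}(2-e^{2\alpha h})>1$. This settles $n=1$.

Let $n\ge2$, and suppose no $b_j$ with $j\ge2$ is parallel to $b_1$. Rotate the inputs so that only the first entry of $b_1$ is nonzero. Then $B_+$ has the triangular form of Lemma \ref{lem:prop}, with $A_1=\lambda_1$. No row of $B_{22}$ vanishes, so $(A_2,B_{22})$ is controllable. As $\bar r>2\lambda_2$, this block satisfies (\ref{feas}) for all large $d$, by Theorem \ref{thm:main}. Lemma \ref{lem:prop} now gives $h\in\cH$.

Conversely, suppose $b_j$ is parallel to $b_1$ for some $j\ge2$. Modes $1$ and $j$ form a quotient of input rank one. By Lemma \ref{lem:prop} and Theorem \ref{thm:si}, every $h\in\cH$ satisfies $\Delta_1(h)>0$ for this quotient. At $h=\ln2/(2\alpha)$,
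\[
c_1=\mu_1\mu_j(\mu_1-\mu_1^{-1}+\mu_j-\mu_j^{-1})>\mu_1^2-1=1,
\]
so $\Delta_1=1-c_1^2<0$. By continuity, slightly smaller periods are not allowable. \done

For every plant, including those with complex eigenvalues, the two bounds agree to first order when the network is slow. Put
\[
W_0(S)=\int_0^\infty e^{-A_+t}B_+SB_+'e^{-A_+'t}\,dt,\qquad
\kappa(t)=\inf_{S>0}\bigl\|W_0(S)^{-1/2}e^{A_+t}B_+S^{1/2}\bigr\|^2.
\]

\begin{proposition}\label{prop:slow}
Under H1) and H3), for a fixed plant,
\[
\lim_{\bar r\to0}\frac{h_l}{\bar r}=\lim_{\bar r\to0}\frac{h_u}{\bar r}=\chi\triangleq\max_{t>0}\frac t{\kappa(t)}.
\]
\end{proposition}

\emph{Proof:} For all $S$ and $v$, the components of $f(t)=S^{1/2}B_+'e^{-A_+'t}v$ lie in the finite-dimensional space $\mathcal E$ spanned by the entries of $e^{-A_+t}$. On $\mathcal E$, the quadratic form $h\sum_{k\ge1}g(kh)^2$ converges to the positive definite form $\int_0^\infty g^2$ as $h\to0$. Thus
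\[
(1-\epsilon_h)W_0(S)\le hW_h(S)\le(1+\epsilon_h)W_0(S)
\]
for all $S>0$, where $\epsilon_h\to0$. It follows that $\Gamma_d(h)=(1+o(1))h\kappa(dh)$, uniformly in $d$.

We have $\kappa(t)=\inf_S\sup_{v\ne0}\|f(0)\|^2/\int_t^\infty\|f\|^2$. The forms $\int_t^\infty g^2$ are positive definite on $\mathcal E$ and continuous in $t$, so $\kappa$ is continuous. Testing with a left eigenvector of a rightmost eigenvalue gives $\kappa(t)\ge2\alpha e^{2\alpha t}$. Hence $\chi$ is attained, $0<\chi\le1/(4e\alpha^2)$, and $(e^{\bar rt}-1)/(\bar r\kappa(t))\to t/\kappa(t)$ uniformly on $[0,\infty)$ as $\bar r\to0$.

By Theorem \ref{thm:main}, only periods $h\le\bar r/(4\alpha^2)$ need be considered. They all lie in $\cR$ when $\bar r$ is small. By (\ref{feas}), such a period is allowable if and only if
\[
\frac h{\bar r}<\sup_{d\ge1}\frac{h(e^{\bar rdh}-1)}{\bar r\,\Gamma_d(h)}.
\]
The mesh of the grid $\{dh\}$ tends to zero, so the right side tends to $\chi$, uniformly over these periods. Both limits follow. \done

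\begin{remark}
Three features of (\ref{mainbound}) cannot be removed or improved.

a) The constant $1/(4e)$ is optimal. For a scalar plant, $\kappa(t)=2\alpha e^{2\alpha t}$ and $\chi=1/(4e\beta^2)$.

b) The factor $\zeta^{-2}$ cannot be replaced by an absolute constant. Take $n$ distinct eigenvalues in $[\alpha/2,\alpha]$, including $\alpha$, and two inputs with pairwise nonparallel rows. Then $\beta\ge n\alpha/4$. By Theorem \ref{thm:mi}, the period $1/(4\alpha)$ is allowable at $\bar r=2\alpha$, and hence at slightly smaller rates. There $h_u\beta^2/\bar r\ge n^2/128$.

c) The upper bound can fail without H2). Let $(\tau,d)$ be feasible for the scalar plant $\alpha$. Take $n$ odd and a controllable single-input plant with eigenvalues $\alpha+2\pi\mathrm il/\tau$, $|l|\le(n-1)/2$. Then $h=\tau/n$ lies in $\cR$, and $C(z)=(e^{\alpha\tau}-z^n)/(1-e^{\alpha\tau}z^n)$. By (\ref{siformula}) and (\ref{feas}), $(h,nd)$ is feasible. Since $\beta=n\alpha$, we get $h_u\ge\alpha\tau/\beta$, which exceeds the bound in (\ref{mainbound}) for large $n$.
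\end{remark}

Finally, the interval property of Theorem \ref{thm:si} fails with two inputs. Nonmonotone dependence on the sampling period was observed in \cite{deng} for a different model, with scheduling and a deadline of one period. Here it occurs although the deadline is optimized.

\begin{theorem}\label{thm:gap}
For every integer $N\ge2$, there are a controllable plant with $n_u=\rank B=2$ and distinct positive eigenvalues, and a service rate $\bar r<2\alpha$, such that under H3) the set $\cH$ has at least $N$ connected components. In particular, $h_l<h_u$. For $N=2$, three states suffice.
\end{theorem}

\emph{Proof:} See Appendix \ref{app:gap}. \done

\section{Numerical Example}

First take the scalar plant $A=0.5$ with $\bar r=0.6$. Table II of \cite{twz} gives the bounds $0.2785$ and $0.2820$. With $\varrho=e^h$, equation (\ref{hd}) for $d=5$ is
\[
\varrho^6-\varrho^5-\varrho^3+1=(\varrho-1)(\varrho^2+1)(\varrho^3-\varrho-1)=0.
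\]
Its only root above one is $\varrho_*\approx1.324718$. At this root, $\Delta_k>0$ is equivalent to
\[
\varrho_*^{0.4(k-1)}<\frac{\varrho_*^{0.6}-1}{(\varrho_*-1)^2}\approx1.743,
\]
that is, to $k\le5$. The two sides of (\ref{sitest}) are therefore equal, and the exact bound is $h_s=\ln\varrho_*\approx0.2812$.

Next take $A=\diag\{0.5,0.4,0.3,0.2,0.1\}$ and $B=[i^{j-1}]\in\mathbb R^{5\times n_u}$, with the same rate. Any $n_u$ rows of this Vandermonde matrix are independent, so $\beta=\max\{0.5,1.5/n_u\}$. Table \ref{tab} lists the conclusions of Theorems \ref{thm:main}--\ref{thm:mi}. Three inputs already allow the same periods as five. At the critical rate $\bar r=1$, two inputs give the full interval $(0,\ln2)$, whereas one input gives $h^*\le1/9$.

\begin{table}[htb]
\centering
\caption{Allowable Periods of the Five-state Plant for $\bar r=0.6$}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
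$n_u$ & $\beta$ & Allowable set\\ \hline
$1$ & $1.5$ & $\cH=(0,h^*)$ with $0.0245<h^*<0.0667$\\ \hline
$2$ & $0.75$ & $(0,0.098]\subset\cH\subset(0,\ln\varrho_*)$\\ \hline
$3$ & $0.5$ & $\cH=(0,\ln\varrho_*)$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

In this paper, we derived sampling period bounds for vector plants under the deadline strategy of \cite{twz} with exponential delays. The critical service rate is $2\alpha$. Under H2) and for $\bar r\le\alpha$, both optimal bounds lie between $\bar r/(4e\beta^2)$ and $\bar r/\beta^2$. For $\bar r\le2\alpha$, a single exact bound exists for one input under H2), and for plants with $\beta=\alpha$. With two inputs it may not exist.

Some questions remain. For general multi-input plants with $\bar r<2\alpha$, we have an exact finite LMI test, but no closed formula for the endpoints of $\cH$. We do not claim that the constant in the upper bound of (\ref{mainbound}) is optimal. It would also be useful to find an index that plays the role of $\beta$ in (\ref{mainbound}) for oscillatory unstable modes.

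\appendices

\section{Proof of Lemma \ref{lem:lmi}}\label{app:lmi}

\textbf{Proof.} For $p=1$ both conditions fail. Let $p<1$, and put $\sigma=p/(1-p)$ and $L=(1-p)K$. Then (\ref{dle}) becomes
\begin{equation}\label{dle2}
P>(A_h+B_hL)'P(A_h+B_hL)+\sigma L'B_h'(A_h')^dPA_h^dB_hL.
\end{equation}
The matrix $J=\int_0^he^{A_+t}dt=A_+^{-1}(M-I)$ is invertible and commutes with $M$. Thus $\Pi=J^{-1}[\,I\ \ 0\,]$ satisfies $\Pi A_h=M\Pi$ and $\Pi B_h=B_+$. The condition of the lemma is $\sigma\Gamma_d(h)<1$. By (\ref{normal}), it holds if and only if some $S>0$ satisfies
\begin{equation}\label{target}
\sigma B_h'(A_h')^d\,\Pi'W_h(S)^{-1}\Pi\,A_h^dB_h<S^{-1}.
\end{equation}

\emph{Necessity.} Assume (\ref{dle2}), and set $R=\sigma B_h'(A_h')^dPA_h^dB_h+\epsilon I$. For small $\epsilon>0$,
\[
P>(A_h+B_hL)'P(A_h+B_hL)+L'RL.
\]
Let $z_{k+1}=(A_h+B_hL)z_k$ and $v_k=Lz_k$. Then $z_k\to0$, $\sum_kv_k'Rv_k\le z_0'Pz_0$, and $\Pi z_0=-\sum_{k\ge0}M^{-k-1}B_+v_k$. The Cauchy--Schwarz inequality gives
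\[
z_0'\Pi'W_h(R^{-1})^{-1}\Pi z_0\le\sum_kv_k'Rv_k\le z_0'Pz_0.
\]
Hence (\ref{target}) holds with $S=R^{-1}$.

\emph{Sufficiency.} Assume (\ref{target}). Consider the linear quadratic problem for the stabilizable pair $(A_h,B_h)$, with state weight $\epsilon I$ and input weight $S^{-1}$. Its cost matrix $P_\epsilon>0$ and optimal gain $L_\epsilon$ satisfy
\begin{align}
P_\epsilon&=\epsilon I+A_h'(I+P_\epsilon B_hSB_h')^{-1}P_\epsilon A_h\label{are}\\
&=\epsilon I+(A_h+B_hL_\epsilon)'P_\epsilon(A_h+B_hL_\epsilon)+L_\epsilon'S^{-1}L_\epsilon.\label{are2}
\end{align}
As $\epsilon\downarrow0$, $P_\epsilon$ decreases to a solution $P_0\ge0$ of (\ref{are}) with $\epsilon=0$. We claim that
\begin{equation}\label{P0}
P_0\le\Pi'W_h(S)^{-1}\Pi.
\end{equation}

We may assume $P_0\ne0$. Since $P_0\le A_h'P_0A_h$, the kernel of $P_0$ is invariant under $A_h^{-1}$, and hence under $A_h$. Write $P_0=U'U$ with $U$ of full row rank. Then $UA_h=M_0U$ for some $M_0$. With $G=UB_hS^{1/2}$, the Riccati equation becomes $I=M_0'(I+GG')^{-1}M_0$, that is, $M_0M_0'=I+GG'$.

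If $v^*M_0=\mu v^*$ with $v\ne0$, then $(|\mu|^2-1)\|v\|^2=\|G'v\|^2$, so $|\mu|\ge1$. Equality would give $v^*UB_h=0$, contrary to stabilizability. All eigenvalues of $M_0$ therefore lie outside the closed unit disk. Consequently $U$ vanishes on the block of $A_-$, and $U=U_1\Pi$ with $U_1M=M_0U_1$. It follows that
\[
I=\sum_{k\ge1}M_0^{-k}GG'(M_0')^{-k}=U_1W_h(S)U_1'.
\]
Thus $U_1'U_1\le W_h(S)^{-1}$, which proves (\ref{P0}).

By (\ref{target}) and (\ref{P0}), $\sigma B_h'(A_h')^dP_\epsilon A_h^dB_h<S^{-1}$ for small $\epsilon>0$. Substituting this in (\ref{are2}) gives (\ref{dle2}). \done

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\textbf{Proof.} \emph{Lower bound in (\ref{sandwich}).} Let $v^*M=\mu v^*$ with $v\ne0$ and $|\mu|=e^{\alpha h}$. Evaluating (\ref{lmi}) at $v$ and dividing by $v^*B_+SB_+'v>0$ gives $|\mu|^{2d}<c/(|\mu|^2-1)$.

\emph{Upper bound in (\ref{sandwich}).} Let $0<c<\Gamma_d(h)$. The convex cone
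\[
\{cW_h(S)-M^dB_+SB_+'(M')^d:S>0\}
\]
does not meet the open cone of positive definite matrices. By separation, there is $Y\ge0$, $Y\ne0$, whose trace inner product with each of its elements is nonpositive. Equivalently,
\begin{equation}\label{dual}
cB_+'ZB_+\le B_+'(M')^dYM^dB_+,\qquad Z=\sum_{k\ge1}(M')^{-k}YM^{-k}\ne0.
\end{equation}
Since $M'ZM=Z+Y\ge Z$, the kernel of $Z$ is invariant under $M^{-1}$. It is therefore invariant under $M$, and under $A_+$, which is a polynomial in $M$.

Write $Z=U'U$ with $U$ of full row rank. Then $U$ defines a quotient $(A_0,B_0)$. With $M_0=e^{A_0h}$, we have $Y=U'(M_0'M_0-I)U$. Hence all singular values of $M_0$ are at least one.

Let $\ell=\rank B_0$, and let the $\ell$ columns of $T$ be an orthonormal basis of the range of $B_0$. Put
\[
V_k=T'(M_0')^kM_0^kT,\qquad v_k=(\det V_k)^{1/\ell}.
\]
Inequality (\ref{dual}) says that $V_d+cI\le V_{d+1}$. Minkowski's determinant inequality gives $v_d+c\le v_{d+1}$.

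The map $M_0$ multiplies $\ell$-dimensional volumes by at most the product of its $\ell$ largest singular values. The other singular values are at least one, so this product is at most $\det M_0=e^{h\tr A_0}\le e^{\beta\ell h}$. Therefore $v_{k+1}\le e^{2\beta h}v_k$. As $v_0=1$,
\[
c\le(e^{2\beta h}-1)v_d\le(e^{2\beta h}-1)e^{2\beta dh}.
\]
Letting $c\uparrow\Gamma_d(h)$ proves the bound.

\emph{Proof of (\ref{sqrt}).} By Lemma \ref{lem:prop}, we may pass to a quotient that attains the maximum in (\ref{beta}). Thus we assume $\tr A_+=\beta\ell$, where $\ell=\rank B_+$. Let $c>\Gamma_d(h)$, and choose $\tM,\tB$ as in (\ref{normal}), with $\|\tM^d\tB\|^2<c$. Put
\[
s=d+1,\qquad y=\tfrac12\ln(1+sc),\qquad u=y+2,\qquad z=e^{-u/s},\qquad\xi=\frac{1+z}{1-z}.
\]
We estimate $C(z)$ from above and from below.

By (\ref{normal}), $\|\tM^{-1}\|\le1$. Hence $\|\tM^k\tB\|^2\le c$ for $0\le k\le d$, and
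\[
\tM^s(\tM')^s=I+\sum_{k=0}^d\tM^k\tB\tB'(\tM')^k\le e^{2y}I.
\]
Thus $\|z^s\tM^s\|\le e^{-2}$. In particular, $z\mu_i<1$ for all $i$. The identity $(I-z\tM)^{-1}=(I-z^s\tM^s)^{-1}\sum_{k=0}^dz^k\tM^k$ yields
\[
\|(I-z\tM)^{-1}\tB\|^2\le\frac c{(1-z)^2}\Bigl(\frac{1-e^{-u}}{1-e^{-2}}\Bigr)^2\le\frac{cu}{2(1-z)^2}.
\]
The last step uses that $(1-e^{-u})^2/u$ decreases on $[2,\infty)$, where $e^u-1>2u$. Since $\tB$ has rank $\ell$, identity (\ref{det}) with $w=z$ gives
\[
C(z)^{2/\ell}\le1+cu\xi/2.
\]

By H2), all $\lambda_i$ are positive real numbers. Therefore
\[
\ln C(z)=\sum_i\Bigl(\lambda_ih+2\sum_{k\ge1}\frac{\sinh(k\lambda_ih)}kz^k\Bigr)\ge\sum_i\lambda_ih\Bigl(1+\frac{2z}{1-z}\Bigr)=\beta\ell h\xi.
\]
The two estimates give $2\beta h\le\xi^{-1}\ln(1+cu\xi/2)$. For fixed $c$ and $u$, the right side is a decreasing function of $\xi$, and $\xi=\coth(u/(2s))\ge2s/u$. Hence
\[
2\beta h\le\frac u{2s}\ln(1+sc)=\frac{y(y+2)}s.
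\]
This means $y\ge\sqrt{1+2\beta sh}-1$. Letting $c\downarrow\Gamma_d(h)$ proves (\ref{sqrt}). \done

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\textbf{Proof.} 1) Take $S=I$ in (\ref{normal}). The spectral radius formula gives $\limsup_d\Gamma_d(h)^{1/d}\le e^{2\alpha h}<e^{\bar rh}$. Hence (\ref{feas}) holds for all large $d$.

2) Let $h\in\cR$ with $h\le h_0$. Put $\theta=\bar r/(2\beta)\le1$ and $a=2\beta h\le\theta/e$. For $d=\lceil1/a\rceil$, the number $b=da$ lies in $[1,1+a)$, and $\theta b\ge ea$. By (\ref{sandwich}) and the monotonicity of $\sinh t/t$,
\begin{align*}
\frac{\Gamma_d(h)}{e^{\bar rdh}-1}
&\le\frac{e^b(e^a-1)}{e^{\theta b}-1}
=\frac{\sinh(a/2)}{\sinh(\theta b/2)}\,e^{b+(a-\theta b)/2}
\le\frac a{\theta b}\,e^{b-(e-1)a/2}\\
&\le\exp\Bigl(b-1-\ln b-\frac{(e-1)a}2\Bigr)
\le\exp\Bigl(\frac{a^2-(e-1)a}2\Bigr)<1.
\end{align*}
Here we used $b-1-\ln b\le(b-1)^2/2$ for $b\ge1$. Thus $(h,d)$ is feasible.

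Conversely, by (\ref{sandwich}) and (\ref{feas}), every feasible pair with $h\in\cR$ satisfies
\begin{equation}\label{nec}
2\alpha h<e^{2\alpha h}-1<e^{-2\alpha dh}(e^{\bar rdh}-1)<e^{-(2\alpha-\bar r)dh}.
\end{equation}
By convexity, $e^{\bar rdh}-1\le\frac{\bar r}{2\alpha}(e^{2\alpha dh}-1)$. Hence $e^{2\alpha h}-1<\bar r/(2\alpha)$, as claimed.

3) Only the last inequality of (\ref{mainbound}) remains. Let $(h,d)$ be feasible, put $t=(d+1)h$, and define $y>0$ by $2\beta t=y(y+2)$. By (\ref{sqrt}) and (\ref{feas}),
\begin{equation}\label{key}
e^{2y}-1\le(d+1)\Gamma_d(h)<\frac th\,(e^{\bar rt}-1).
\end{equation}

\emph{Case $\bar rt\le y$.} Convexity gives $e^{\bar rt}-1\le(\bar rt/y)(e^y-1)$. Then (\ref{key}) implies
\[
h<\frac{\bar rt^2}{y(e^y+1)}=\frac{\bar r}{\beta^2}\cdot\frac{y(y+2)^2}{4(e^y+1)}.
\]
The last fraction is at most one. Indeed, for $y\le1$ we have $y(y+2)^2\le9y\le8+4y\le4(e^y+1)$. For $y=2+v$ with $v\ge-1$, the bounds $4e^2>29$ and $e^v\ge1+v+v^2/2+v^3/6$ give
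\[
4(e^y+1)-y(y+2)^2\ge1-3v+\tfrac92v^2+\tfrac{23}6v^3.
\]
For $v\ge0$ this is positive because the quadratic part has negative discriminant. For $-1\le v\le0$ it is positive because $\frac92v^2+\frac{23}6v^3\ge0$. Hence $h<\bar r/\beta^2\le\bar r/(\zeta\beta)^2$.

\emph{Case $\bar rt>y$.} The definition of $y$ gives $y+2>2\beta/\bar r$. Since $d\ge1$,
\[
\bar rdh\ge\bar rt/2>y/2>\beta/\bar r-1.
\]
We have $2\alpha-\bar r\ge\zeta\bar r$, and $e^{-v}\le4e^{-2}v^{-2}$ for $v>0$. Thus (\ref{nec}) yields
\[
(1+\zeta)\bar rh\le2\alpha h<e^{\zeta}e^{-\zeta\beta/\bar r}\le4e^{\zeta-2}\frac{\bar r^2}{\zeta^2\beta^2}.
\]
On $0<\zeta\le1$, we have $4e^{\zeta-2}/(1+\zeta)\le2/e<1$. Again $h<\bar r/(\zeta\beta)^2$.

4) For $h>h_0$, inequality (\ref{nec}) implies (\ref{dmax}). Together with (\ref{feas}), this proves the test.

Fix $d$. Consider the pairs $(M,c)$ for which there are symmetric matrices $S>0$ and $W$ with
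\[
MWM'-W=B_+SB_+',\qquad M^dB_+SB_+'(M')^d<cW.
\]
Projections of semialgebraic sets are semialgebraic, by the Tarski--Seidenberg theorem \cite{bcr}. This set of pairs is therefore described by the signs of finitely many polynomials.

Substitute $M=e^{A_+h}$ and $c=e^{\bar rdh}-1$. The equation then forces $W=W_h(S)$, and each polynomial becomes an entire function of $h$. Such a function either vanishes identically or has finitely many zeros in a bounded interval. Since $\cH$ is bounded and only the values of $d$ in (\ref{dmax}) are needed above $h_0$, the set $\cH$ is a finite union of points and intervals. It is open, because $\cR$ is open and (\ref{lmi}) is strict and continuous in $h$. \done

\section{Proof of Theorem \ref{thm:si}}\label{app:si}

\textbf{Proof.} Order the eigenvalues so that $\alpha=\lambda_1\ge\dots\ge\lambda_n>0$.

1) We first expand $\Gamma_d(h)$ as a sum of squares, one for each mode. This is the classical Takenaka--Malmquist expansion, and we derive it directly. Let $C_j$ be the product of the first $j$ factors of $C$, with $C_0=1$. For fixed $j$, write $C_{j-1}(z)/(1-\mu_jz)=\sum_ks_kz^k$, with $s_{-1}=0$. Then $[z^k]C_{j-1}=s_k-\mu_js_{k-1}$ and $[z^k]C_j=\mu_js_k-s_{k-1}$. Hence
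\[
([z^k]C_j)^2-([z^k]C_{j-1})^2=(\mu_j^2-1)(s_k^2-s_{k-1}^2).
\]
Sum over $0\le k\le d$ and over $j$, use (\ref{siformula}), and replace $z$ by $z/\mu_1$ in the series defining $s_d$. This gives
\begin{equation}\label{tm}
\Gamma_d(h)=e^{2\alpha dh}\sum_{j=1}^n(e^{2\lambda_jh}-1)\,\omega_j^2,\qquad
\omega_j=[z^d]\frac1{1-z}\prod_{i=2}^j\psi_i(z),\qquad
\psi_i(z)=\frac{\mu_{i-1}-z/\mu_1}{1-\mu_iz/\mu_1}.
\end{equation}

We claim that each $\omega_j$ is positive and nondecreasing in $h$. Fix $i$, and put $a=\mu_{i-1}$, $b=1/\mu_1$ and $q=\mu_i/\mu_1$. The coefficients of $\psi_i$ are $a$ and $(aq-b)q^{k-1}$, $k\ge1$, and all are positive.

If $\lambda_i=\lambda_1$, the sum of the coefficients up to order $k$ is $a+k(a-b)$, which increases with $h$. If $\lambda_i<\lambda_1$, this sum is $q^ka+(1-q^k)V$, where
\[
V=\frac{a-b}{1-q}=e^{(\lambda_{i-1}-\lambda_i)h/2}\,\frac{\sinh((\lambda_1+\lambda_{i-1})h/2)}{\sinh((\lambda_1-\lambda_i)h/2)}.
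\]
Here $V>a$ because $aq>b$. Also $V$ increases with $h$, because $\lambda_{i-1}\ge\lambda_i$ and $t\coth t$ is increasing. Since $q$ decreases with $h$, the derivative of the sum satisfies
\[
q^k\partial_ha+(1-q^k)\partial_hV-(V-a)\,\partial_h(q^k)\ge0.
\]
In both cases, $\partial_h\psi_i(z)/(1-z)$ has nonnegative coefficients. By the product rule, $\partial_h\omega_j$ is a sum of coefficients of products of series with nonnegative coefficients. This proves the claim.

Now (\ref{tm}) gives
\[
\frac{\Gamma_d(h)}{e^{\bar rdh}-1}=e^{(2\alpha-\bar r)dh}\cdot\frac h{1-e^{-\bar rdh}}\cdot\sum_{j=1}^n\frac{e^{2\lambda_jh}-1}h\,\omega_j^2.
\]
The three factors are positive and nondecreasing in $h$, and the second increases strictly to infinity. As $h\to0$, we have $\omega_j\to1$, so the product tends to $2\beta/(\bar rd)$. Statement 1) follows from (\ref{feas}) and (\ref{siformula}).

2) Suppose $f=\sum_kf_kz^k$ has nonnegative coefficients and $f_{k+1}\ge f_k$ for $k\ge1$. This holds for $f=1$. For $\mu>1$, the series $g=f\cdot(\mu-z)/(1-\mu z)$ has nonnegative coefficients, and
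\[
g_{k+1}-\mu g_k=\mu f_{k+1}-f_k\ge0,\qquad k\ge1.
\]
Apply this to the factors of $C$ in turn, taking $\mu_1$ last. We obtain $c_{k+1}\ge e^{\alpha h}c_k\ge0$ for $k\ge1$.

Since $\bar r\le2\alpha$, the sequence $e^{-\bar rkh}\Delta_k=1-e^{-\bar rh}-e^{-\bar rkh}c_k^2$ is nonincreasing. The positive $\Delta_k$ therefore form an initial segment. As $c_0=e^{\beta h}$, condition (\ref{feas}) reads
\[
e^{2\beta h}-1<\sum_{k=1}^d\Delta_k(h).
\]
The partial sums increase along that segment and are nonincreasing afterwards. The left side is positive. This proves 2).

3) The lower bound is part of Theorem \ref{thm:main}. If $h\in\cH$, then $\Delta_1>0$ by 2). Since $c_1=c_0\sum_i(\mu_i-\mu_i^{-1})\ge2\beta he^{\beta h}$ and $\bar r\le2\beta$,
\[
4\beta^2h^2e^{2\beta h}\le c_1^2<e^{\bar rh}-1\le\bar rhe^{2\beta h}.
\]
Thus $h<\bar r/(4\beta^2)$. \done

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

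\textbf{Proof.} We combine a scalar block, which rules out long deadlines, with a slower block of higher order, which rules out short ones. The parameters are tuned so that the remaining window alternately does and does not contain an integer $d$.

\emph{Step 1: constants.} For $0<\tau<\ln2$, put
\[
L_1=-\ln(e^\tau-1)>0,\qquad L_2=\frac{\tau e^\tau}{e^\tau-1},\qquad\vartheta=\frac{L_1}{L_1+L_2}\in(0,1).
\]
Since $\vartheta\to1$ as $\tau\to0$, we can fix $\tau$ with $\vartheta>(N-2)/(N-1)$. Fix an integer $\nu\ge2$ with $e^{\nu\tau}>2$. For $N=2$, we take $\tau=1/2$ and $\nu=2$.

Choose $\delta>0$ such that $j+\delta<\vartheta(j+1)$ for $0\le j\le N-2$. Then choose points
\[
\xi_j\in(\vartheta j,\,j+\delta),\quad0\le j\le N-1,\qquad
\hat\xi_j\in(j+\delta,\,\vartheta(j+1)),\quad0\le j\le N-2.
\]
They interlace: $\xi_j<\hat\xi_j<\xi_{j+1}$. For a large integer $D$, put $h(\xi)=\tau(1-\xi/D)$. We will arrange that each $h(\xi_j)$ is allowable and no $h(\hat\xi_j)$ is.

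\emph{Step 2: the plant.} Let $A=\diag\{\alpha,A_2\}$ and $B=\diag\{1,b\}$. Here $A_2$ is the Jordan block of order $\nu$ with eigenvalue $1/2$, and $b$ is a column such that $(A_2,b)$ is controllable. Write $\bar r=1+\epsilon_2$ and $2\alpha=\bar r+\epsilon_1$, with $\epsilon_1,\epsilon_2>0$ to be chosen.

With $\mu=e^{h/2}$, formula (\ref{tm}) for the second block gives $\Gamma_d^{(2)}(h)=e^{dh}Q(d,h)$, where
\[
Q(d,h)=(e^h-1)\sum_{j=0}^{\nu-1}\Bigl[\sum_{l=0}^j\binom jl\binom dl\mu^{j-l}(\mu-\mu^{-1})^l\Bigr]^2.
\]
Thus $Q$ is a polynomial in $d$ of degree $2\nu-2$. Its coefficients are smooth in $h$, and its leading coefficient is positive. Keeping only the terms with $l=0$ shows that $Q(d,h)\ge e^{\nu h}-1$ for integers $d\ge1$.

Fix a compact interval around $\tau$ on which $e^{\nu h}>2$, and put $\Lambda(d,h)=\ln(Q(d,h)+e^{-dh})$. Uniformly on this interval, as $d\to\infty$ through real values,
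\begin{equation}\label{Lambda}
\Lambda=(2\nu-2)\ln d+O(1),\qquad\partial_d\Lambda=O(1/d),\qquad\partial_h\Lambda=O(1).
\end{equation}
By Lemma \ref{lem:prop} and (\ref{feas}), $(h,d)$ is feasible if and only if both of the following numbers are negative:
\[
g_1(d,h)=\epsilon_1dh+\ln(e^{2\alpha h}-1+e^{-2\alpha dh}),\qquad
g_2(d,h)=\Lambda(d,h)-\epsilon_2dh.
\]

\emph{Step 3: tuning.} Define $\epsilon_2$ by $g_2(D,h(\delta))=0$. Then $\epsilon_2>0$ and $\epsilon_2\tau\sim(2\nu-2)(\ln D)/D$ as $D\to\infty$. For fixed $j$ and $\xi$, we have $(D+j)h(\xi)=\tau(D+j-\xi)+O(1/D)$. By (\ref{Lambda}), $\Lambda(D+j,h(\xi))-\Lambda(D,h(\delta))=O(1/D)$. Hence
\begin{equation}\label{lim2}
\frac D{\ln D}\,g_2(D+j,h(\xi))\longrightarrow(2\nu-2)(\xi-j-\delta).
\end{equation}

At $\epsilon_1=0$, the value $g_1(D,\tau)$ tends to $-L_1<0$ as $D\to\infty$. For fixed $D$, it tends to infinity with $\epsilon_1$. For large $D$ we can therefore choose $\epsilon_1>0$ with $g_1(D,\tau)=0$. Since $2\alpha>1$, this equation gives $\epsilon_1D\tau\le L_1$. Thus $2\alpha\to1$, and the same equation gives $\epsilon_1D\tau\to L_1$. The terms $e^{-2\alpha dh}$ are exponentially small at $d=D+j$. Expanding about $(D,\tau)$, we obtain
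\begin{equation}\label{lim1}
D\,g_1(D+j,h(\xi))\longrightarrow L_1(j-\xi)-L_2\xi=(L_1+L_2)(\vartheta j-\xi).
\end{equation}

\emph{Step 4: allowable and excluded periods.} Take $D$ large. By (\ref{lim2}) and (\ref{lim1}), the pair $(h(\xi_j),D+j)$ is feasible for $0\le j\le N-1$.

Now let $h=h(\hat\xi_j)$. By (\ref{lim1}), $g_1(D+j,h)<0<g_1(D+j+1,h)$. The scalar block satisfies the assumptions of Theorem \ref{thm:si}, so its feasible values of $d$ are consecutive. It therefore excludes all $d\ge D+j+1$.

By (\ref{lim2}), $\Lambda(D+j,h)/(D+j)>\epsilon_2h$. By (\ref{Lambda}), there is $d_1$, independent of $D$, such that $\Lambda(d,h)/d$ decreases for $d\ge d_1$. Hence $g_2(d,h)>0$ for $d_1\le d\le D+j$. For integers $1\le d<d_1$,
\[
\Lambda(d,h)/d\ge\ln(e^{\nu h}-1)/d_1>\epsilon_2h
\]
when $D$ is large, because $\epsilon_2\to0$. The second block thus excludes all $d\le D+j$, and $h(\hat\xi_j)\notin\cH$.

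\emph{Step 5: distinct eigenvalues.} Fix such a $D$. The conclusions of Step 4 involve the second block only through finitely many strict inequalities for $g_2$. By (\ref{siformula}), $\Gamma_d^{(2)}(h)$ depends only on the eigenvalues of $A_2$, and continuously so. These inequalities persist when $A_2$ is replaced by a diagonal matrix with distinct entries sufficiently close to $1/2$, and $b$ by the vector of ones.

The resulting plant is controllable and has $\nu+1$ distinct positive eigenvalues, the largest of which is $\alpha>\bar r/2$. Its set $\cH$ contains the $N$ points $h(\xi_j)$ and omits a point between any two of them. This completes the proof. \done

\end{document}
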